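# ON WAIT-AND-SEE STOCHASTIC LINEAR PROGRAMS: THE NUMBER OF BOXES NEEDED AND AN ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The mean value of a linear program with a bounded random right hand side can be bracketed by partitioning the range into axis-parallel boxes and applying the Jensen and Edmundson–Madansky bounds to each. This paper determines how many boxes a fixed program needs as the tolerance tends to zero. For densities bounded above and away from zero we find the exact order, logarithms included, from the faces of the program's regions of linearity. For independent components with arbitrary marginals, and for arbitrary joint distributions, we find the worst-case order up to logarithms. One deterministic splitting rule attains all three orders, except that it may lose a power of a logarithm when finitely many boxes are exact. The constants depend on the program.

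## Introduction

A planner who evaluates a proposed capacity by the average optimum of a linear program will want to know how much work each further digit costs. In a study of the Indian milk-grid, Patel [1] bracketed such an average by repeatedly halving boxes of right hand sides across their longest edges. With $k$ random elements and tolerance $\varepsilon$, his termination proof gives a bound of order $\varepsilon^{-k}$ on the number of boxes. He pointed out that this bound does not involve the distribution.

That remark suggests a question. For a given linear program, how many boxes are really needed, and how far does the answer depend on the distribution?

The answer is geometric. For a face $F$ of a region on which the optimal value is affine, let $c(F)$ be its codimension. Let $d(F)$ be its dimension minus the number of coordinate axes parallel to it. Put

$$\alpha=\max_F\frac{d(F)}{c(F)+1},\qquad D=\max_F d(F),$$

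and let $m$ be the largest number of distinct nested faces that all attain $\alpha$. Writing $\ell=\log(1/\varepsilon)$, we prove the following orders for a fixed program as $\varepsilon\to0$.

| Distribution | Our algorithm uses at most | Every box partition needs at least |
|---|---|---|
| Density between two positive constants, $\alpha>0$ | $\varepsilon^{-\alpha}\ell^{(m-1)(1+\alpha)}$ | $\varepsilon^{-\alpha}\ell^{(m-1)(1+\alpha)}$ |
| Independent components, any marginals | $\varepsilon^{-\alpha}\ell^{k(1+\alpha)}$ | $\varepsilon^{-\alpha}$, for the uniform distribution |
| Arbitrary | $\varepsilon^{-D}\ell^{k(1+D)}$ | $\varepsilon^{-D}$, for a suitable distribution |

The constants in the last two rows do not involve the distribution. Thus no choice of independent marginals has a worse exponent than the uniform distribution. Dependence can at least double the exponent, since $D\ge2\alpha$. In the setting of the first row, the longest-edge rule needs at least order $\varepsilon^{-(k-1)/2}$ boxes, however small $\alpha$ is.

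The vertex bound goes back to Edmundson and Madansky [2]. Its form for dependent components appears in [1] and in Frauendorfer [3]. Refinement by partitioning was developed by Huang, Ziemba and Ben-Tal [4], Birge and Wets [5], and Frauendorfer and Kall [6]; a recent survey of bounds is [7]. The idea of choosing a cut from the dual multipliers at the vertices comes from [5,6]. Counting the boxes whose error exceeds a threshold is a method of Birman and Solomjak [8].

The closest rate results known to us concern other classes of functions. The worst case for deterministic integration of convex functions is of order $\varepsilon^{-k/2}$ [9], and sharp estimates on rectangular partitions are available for smooth functions [10,11]. We know of no earlier determination of the rate for an individual linear program.

Our lower bounds concern boxes only. Polyhedral partitions can be exact [12], but they require integration over polytopes, and exact evaluation is #P-hard even with one random variable [13].

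## Some results required in analysing the algorithm

**Problem (P)**

$$z(x)=\max\{py:\ A_1y\le x,\ A_2y\le b,\ y\ge0\}.$$

The vector $x$ has distribution $\mu$ on a box $S$, throughout which (P) has a finite optimum. We rescale so that $S=[0,1]^k$. Distances are in the maximum norm, $e_i$ is a unit vector, and $|X|$ is volume (or cardinality, for index sets). The signs $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $z$, unless more is stated. We take $\varepsilon$ to be small.

By duality, $z$ is the minimum of finitely many affine functions, called *pieces*. Let $L>0$ be a Lipschitz constant for $z$. Any optimal vector $\pi(v)$ of shadow prices at $v$ is a supergradient, that is, $z(x)\le z(v)+\pi(v)(x-v)$ on $S$.

**The bounds.** Consider a partition of $S$ into axis-parallel boxes. An edge may include or omit its end points, and the vertices of a box are those of its closure. A function is *multi-affine* if it is affine in each coordinate separately. For a box $B$ of positive probability, let $\varphi_B$ be the multi-affine interpolant of $z$ at the vertices, and put

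$$UB_B=z(E(x\mid B)),\qquad LB_B=E(\varphi_B(x)\mid B),\qquad g(B)=\mu(B)(UB_B-LB_B).$$

Put $g(B)=0$ if $\mu(B)=0$. The bounds of [1] are $UB=\sum\mu(B)UB_B$ and $LB=\sum\mu(B)LB_B$.

On each box let $\varphi^-=\varphi_B$, and let $\varphi^+$ be a piece that equals $z$ at the conditional mean. Concavity gives $\varphi^-\le z\le\varphi^+$, and

$$UB-Ez=\int(\varphi^+-z)\,d\mu,\qquad Ez-LB=\int(z-\varphi^-)\,d\mu. \tag{1}$$

Both bounds are exact for affine functions. Hence $UB_B-LB_B\le2h$ whenever $z$ is within $h$ of an affine function on the closure of $B$.

**Faces.** A *cell* is a maximal $k$-dimensional polytope in $S$ on which $z$ is affine. A *face* is any nonempty face of a cell, including the cell itself and faces on the boundary of $S$. The faces form a polyhedral complex. Let $\operatorname{lin}F$ be the space of directions of $F$, and define

$$J(F)=\{i:e_i\notin\operatorname{lin}F\},\qquad r(F)=|J(F)|,\qquad V(F)=\operatorname{lin}F\cap\mathbb R^{J(F)}.$$

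Here $\mathbb R^A$ is the span of the $e_i$ with $i\in A$. Then $d(F)=r(F)-c(F)=\dim V(F)$, and $F\subset G$ implies $J(F)\supset J(G)$. We shall often use

$$\beta=\frac{\alpha}{1+\alpha}=\max_F\frac{d(F)}{r(F)+1}<1.$$

The same faces attain $\alpha$ and $\beta$.

If $\alpha=0$, every facet of every cell is perpendicular to an axis. A fixed grid of boxes then gives $UB=LB$.

A *flag* is a chain of faces $F_0\supset\dots\supset F_k$ with $c(F_c)=c$. Its *simplex* is the convex hull of the barycentres of these faces. The simplices of the finitely many flags cover $S$.

For any chain $G_1\supset\dots\supset G_n$ with codimensions $c_1<\dots<c_n$, and with $c_0=0$,

$$\big|\{x\in S:\operatorname{dist}(x,\operatorname{aff}G_j)\le u_j\text{ for all }j\}\big|\lesssim\prod_ju_j^{\,c_j-c_{j-1}}. \tag{2}$$

To see this, use affine coordinates in which $\operatorname{aff}G_j$ is the zero set of the first $c_j$ coordinates.

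**Result 1**

Write $\Delta_i(x,s)=2z(x)-z(x+se_i)-z(x-se_i)$. There are constants $\gamma>0$ and $H\ge1$ such that, for every face $F$, every $i\in J(F)$ and all $s,u>0$:

(a) if $x\in F$ and $x\pm se_i\in S$, then $\Delta_i(x,s)\ge\gamma s$;

(b) if $\operatorname{dist}(x,F)\le u$ and $x\pm Hue_i\in S$, then $\Delta_i(x,Hu)\ge u$.

**Proof**

(a) Suppose the two one-sided derivatives at $x$ along $e_i$ agree. Then $z$ is affine on a short segment centred at $x$. Take a cell having $F$ as a face. Its piece majorizes $z$ and touches it at $x$, so it equals $z$ on the segment. The segment therefore lies in the cell, and hence in $F$. This contradicts $i\in J(F)$.

The two derivatives are thus distinct coefficients of pieces, and they differ by at least a fixed $\gamma$. Concavity gives (a).

(b) Choose $x'\in F$ within $u$ of $x$. Then $x'\pm(H-1)ue_i\in S$, and

$$\Delta_i(x,Hu)\ge\Delta_i(x',(H-1)u)-6Lu\ge(\gamma(H-1)-6L)u.$$

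Take $H=1+(6L+1)/\gamma$. (Q.E.D.)

**Result 2**

If supergradients at $x$ and $x'$ differ in component $i$, then the segment $[x,x']$ meets a face $F$ with $i\in J(F)$.

**Proof**

Otherwise each point of the segment is relatively interior to a face parallel to $e_i$. All supergradients at such a point have the same $i$th component, namely the slope of that face along $e_i$. A piece that attains the minimum sufficiently near the point also attains it at the point. So this component is locally constant on the segment, and hence constant. (Q.E.D.)

**Result 3**

Let $x$ lie in the simplex $\sigma$ of a flag, and let $G$ be a face with $i\in J(G)$. If $i\notin J(F_{c-1})$, then $\operatorname{dist}(x,F_c)\lesssim\operatorname{dist}(x,G)$.

**Proof**

A point of $\sigma\cap G$ is relatively interior to some $F_j$. Then $F_j\subset G$, so $i\in J(F_j)$ and $j\ge c$. Thus $\sigma\cap G\subset F_c$.

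If $\sigma\cap G$ is empty, $\operatorname{dist}(x,G)$ is bounded below on $\sigma$. Otherwise Hoffman's error bound [14], applied to the two polytopes, gives $\operatorname{dist}(x,\sigma\cap G)\le C\operatorname{dist}(x,G)$ for all $x\in\sigma$. There are only finitely many pairs $(\sigma,G)$. (Q.E.D.)

The next lemma is the reason that arbitrary independent marginals do not raise the exponent.

**Lemma 1**

Let $F$ be a face, and let $y_i\in[0,Y]$ for $i\in J(F)$. There is a set $I\subset J(F)$ such that each vector of $V(F)$ is determined by its coordinates in $I$, and

$$\sum_{i\in I}y_i\le\beta\Big(Y+\sum_{i\in J(F)}y_i\Big).$$

**Proof**

Let $A\subset J(F)$, $W=\operatorname{lin}F\cap\mathbb R^A$ and $h=\dim W$. We first show that

$$h\le\beta(|A|+1). \tag{3}$$

Take a cell containing $F$, and let $T$ be its tangent cone at a relatively interior point of $F$. Choose $\xi$ in the interior of $T$, outside every proper subspace of the form $\operatorname{lin}G+\mathbb R^A$ with $G$ a face.

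The nonempty polyhedron $T\cap(\xi+\mathbb R^A)$ has lineality space $W$, so it has a minimal face $v+W$. Let $G\supset F$ correspond to the face of $T$ that has $v$ in its relative interior. If $w\in\operatorname{lin}G\cap\mathbb R^A$, then $v\pm\tau w$ lies in the polyhedron for small $\tau$, and so $w\in W$. Therefore

$$\operatorname{lin}G\cap\mathbb R^A=W.$$

In particular $A\subset J(G)$. Also $\xi\in\operatorname{lin}G+\mathbb R^A$, so this sum is $\mathbb R^k$, and $c(G)=|A|-h$. Consequently

$$\beta\ge1-\frac{c(G)+1}{r(G)+1}\ge1-\frac{|A|-h+1}{|A|+1}=\frac h{|A|+1},$$

which is (3).

Now apply the usual greedy choice of a basis. Examine the coordinates in increasing order of $y_i$, and put $i$ in $I$ if, as a functional on $V(F)$, it is independent of those already chosen. For $A=\{i:y_i>\theta\}$, the functionals outside $A$ have rank $d(F)-h$. Hence $|I\cap A|=h\le\beta(|A|+1)$. Integrate over $0\le\theta\le Y$. (Q.E.D.)

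## Algorithm

Call coordinate $i$ *unsettled* in a box if the shadow price $\pi_i(v)$ is not the same at all its vertices. Any optimal dual solutions may be used. As in [1], the probabilities and conditional moments of boxes are assumed to be available.

1. Begin with the single box $S$.
2. If $UB-LB\le\varepsilon$, stop.
3. Choose a box with the largest $g(B)$.
4. Bisect its longest edge **among the unsettled coordinates**, and return to step 2.

Points on a cut go to the upper half. Each box costs at most $2^k+1$ solutions of (P), all of which are already needed for its bounds. The algorithm is not told the cells, $\alpha$, $m$ or $D$.

## Proof of the Rates of Convergence of the Algorithm

A *dyadic box* is one obtainable from $S$ by bisections. Write $s_i$ for its sides and $t(B)=\min_is_i$. Call it *admissible* if, for every $i$, each of its points is within $2s_i$ of some face $F$ with $i\in J(F)$.

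**Lemma 2**

Step 4 is always possible. Every box produced is admissible and satisfies $g(B)\le4L\mu(B)t(B)$.

**Proof**

Let $A$ be a set of settled coordinates of a box, and let $z_v(x)=z(v)+\pi(v)(x-v)$ for a vertex $v$. If vertices $v,v'$ differ only in coordinates of $A$, their two supergradient inequalities give $z_v(v')=z(v')$. By concavity, $z=z_v$ on the whole face of the box through $v$ in the directions $A$.

In particular, if all coordinates are settled, $z$ is affine on the box and $g=0$. Such a box is never chosen.

Now suppose a box is cut in coordinate $i$, whose side is $s$. Let $A$ consist of the coordinates with side greater than $s$; these are settled. For $x$ in the closed box, let $x^v$ agree with $x$ on $A$ and with $v$ elsewhere. Then $x^v$ is within $s$ of $x$, and $\pi(v)$ is a supergradient at $x^v$. This has two consequences.

* Two vertices have different $i$th prices, so Result 2 puts $x$ within $s$ of a face $F$ with $i\in J(F)$.
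* For fixed $v$, the function $x\mapsto z(x^v)=z_v(x^v)$ is affine and is within $Ls$ of $z$.

Given a box $B$ and a coordinate $i$, apply these facts to the last ancestor of $B$ that was cut in coordinate $i$. There $s=2s_i$. We obtain the admissibility condition for $i$, and $UB_B-LB_B\le4Ls_i$. If there is no such ancestor, then $s_i=1$ and both assertions are immediate, with a vertex of $S$ as the face. (Q.E.D.)

**Lemma 3**

For $0<\lambda\le1/2$, let $\Lambda=\log_2(1/\lambda)$, and let $T(\lambda)$ be the number of admissible boxes with $\mu(B)t(B)>\lambda$.

(a) If $\alpha>0$ and $\mu$ has density at most $f_1$, then $T(\lambda)\lesssim\lambda^{-\beta}\Lambda^{m-1}$, with a constant depending also on $f_1$.

(b) If the components of $x$ are independent, then $T(\lambda)\lesssim\lambda^{-\beta}\Lambda^k$.

(c) For every $\mu$, $T(\lambda)\lesssim\lambda^{-D/(D+1)}\Lambda^k$.

**Proof**

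Fix a side vector $s$ and a flag with simplex $\sigma$. Write $J_c,r_c,d_c$ for $J(F_c),r(F_c),d(F_c)$, and let $c(i)$ be the least $c$ with $i\in J_c$. For $1\le c\le k+1$, put

$$\delta_c=\min\{s_i:i\notin J_{c-1}\},$$

where an empty minimum is 1. Then $t=\delta_1\le\dots\le\delta_{k+1}=1$ and $s_i\ge\delta_{c(i)}$. If $B$ is admissible with sides $s$, Result 3 gives

$$\operatorname{dist}(x,F_c)\lesssim\delta_c\qquad(x\in B\cap\sigma,\ 1\le c\le k). \tag{4}$$

Define nonnegative integers $n_c,a_i$ by $\delta_{c+1}=2^{n_c}\delta_c$ and $s_i=2^{a_i}\delta_{c(i)}$. They determine $s$. Put $a=\sum a_i$. Then

$$t=2^{-\sum n_c},\qquad\prod_c\delta_c=2^{-\sum cn_c},\qquad|B|=2^{\,a-\sum r_cn_c}.$$

Assign each box to a flag whose simplex holds the largest share of its volume. This share is bounded below, and dyadic boxes with equal side vectors are disjoint. By (2) and (4), the number of admissible boxes with sides $s$ assigned to our flag is therefore

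$$\lesssim2^{-a+\sum d_cn_c}. \tag{5}$$

*Part (a).* The condition $\mu(B)t>\lambda$ implies

$$n:=\sum_c(r_c+1)n_c\le\Lambda+a+\log_2f_1.$$

Put $\theta_c=\beta(r_c+1)-d_c\ge0$. Then (5) equals $2^{-a+\beta n}\prod_c2^{-\theta_cn_c}$.

At most $m$ of the $\theta_c$ vanish. Given $n$ and the $n_c$ with $\theta_c>0$, there are at most $(n+1)^{m-1}$ choices for the other $n_c$. The sums over the $n_c$ with $\theta_c>0$ converge geometrically. Summing also over $n$ and over flags gives

$$T(\lambda)\lesssim\sum_{a_1,\dots,a_k\ge0}2^{-a}\,2^{\beta(\Lambda+a)}(\Lambda+a)^{m-1}\lesssim\lambda^{-\beta}\Lambda^{m-1},$$

because $\beta<1$.

*Part (c).* Only $\lesssim\Lambda^k$ side vectors have $t>\lambda$. For each of them, (5) bounds the count by a constant times $t^{-D}$. Disjointness also bounds it by $t/\lambda$. Finally, $\min(t^{-D},t/\lambda)\le\lambda^{-D/(D+1)}$.

*Part (b).* This time assign each box to a flag whose simplex contains its lower corner. It suffices to prove, for fixed $s$ and a fixed flag, that

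$$\sum_B(\mu(B)t)^\beta\lesssim1, \tag{6}$$

where the sum is over the assigned admissible boxes of positive probability.

In each marginal, move the mass of every dyadic interval of length $s_i$ to its left end. Call the new marginals $\mu_i'$ and their product $\mu'$. Let $Q_c(B)$ be the dyadic box that contains the lower corner of $B$ and has $i$th side $\delta_{\max(c,c(i))}$. Then

$$Q_1(B)\subset\dots\subset Q_{k+1}(B)=S,\qquad\mu'(Q_1(B))=\mu(B),$$

and $Q_1(B)$ determines $B$. We claim that, for each box $R$ of the form $Q_{c+1}(B)$,

$$\sum_Q(\mu'(Q)\delta_c)^\beta\lesssim(\mu'(R)\delta_{c+1})^\beta, \tag{7}$$

where $Q$ runs over the distinct boxes $Q_c(B')\subset R$. Applying (7) for $c=1,\dots,k$ gives (6).

Put $q=\delta_{c+1}/\delta_c$. Each $Q$ arises from $R$ by dividing the edges $R_i$, $i\in J_c$, into $q$ equal intervals. On the intervals of $R_i$ define a probability distribution by

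$$\nu_i(Q_i)=\frac12\left(\frac{\mu_i'(Q_i)}{\mu_i'(R_i)}+\frac1q\right).$$

For each $Q$, apply Lemma 1 to $F_c$ with $y_i=-\log\nu_i(Q_i)$ and $Y=\log2q$. We obtain a set $I=I(Q)$ with

$$\prod_{i\in I}\nu_i(Q_i)\ge\Big(\frac1{2q}\prod_{i\in J_c}\nu_i(Q_i)\Big)^\beta\gtrsim\Big(\frac{\mu'(Q)}{q\,\mu'(R)}\Big)^\beta. \tag{8}$$

By (4), each $Q$ contains a point within a constant times $\delta_c$ of $F_c$. On $\operatorname{aff}F_c$, the coordinates in $J_c$ are affine functions of those in $I$. Hence only a bounded number of boxes $Q$ share the same $I$ and the same edges $Q_i$, $i\in I$.

For fixed $I$, the left side of (8) sums to 1 over all choices of these edges. There are at most $2^k$ sets $I$, so (7) follows. (Q.E.D.)

**Theorem 1**

The algorithm stops with $N$ boxes, where:

(a) $N\lesssim\varepsilon^{-\alpha}\ell^{(m-1)(1+\alpha)}$ if $\alpha>0$ and $\mu$ has density at most $f_1$;

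(b) $N\lesssim\varepsilon^{-\alpha}\ell^{k(1+\alpha)}$ if the components are independent;

(c) $N\lesssim\varepsilon^{-D}\ell^{k(1+D)}$ for every $\mu$.

The constant in (a) depends on $z$ and $f_1$. Those in (b) and (c) depend on $z$ alone.

**Proof**

While some box has $g(B)>4L\lambda$, Lemma 2 shows that the box chosen is one of those counted by $T(\lambda)$. No box is cut twice. So within $T(\lambda)$ cuts the algorithm either stops or reaches a partition with

$$UB-LB\le4L\lambda(T(\lambda)+1).$$

Each estimate of Lemma 3 has the form $T(\lambda)\lesssim\lambda^{-a/(1+a)}\Lambda^n$. Take $\lambda=\kappa(\varepsilon/\ell^n)^{1+a}$, with $\kappa$ a small constant. The displayed gap is then at most $\varepsilon$, and $T(\lambda)+1\lesssim\varepsilon^{-a}\ell^{n(1+a)}$. (Q.E.D.)

## Proof of the Lower Bounds

In this section the partition is arbitrary. It need not arise from successive cuts, and it may be designed with full knowledge of $z$ and $\mu$. Let $h_i(x)$ be the distance from $x_i$ to the nearer end of the $i$th edge of the box containing $x$.

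Suppose $\varphi$ is multi-affine on each box, and put $\psi=|z-\varphi|$. Second differences of $\varphi$ along an axis vanish within a box. So if $i\in J(F)$, $\operatorname{dist}(x,F)\le u$ and $h_i(x)>Hu$, Result 1(b) gives

$$u\le\psi(x-Hue_i)+2\psi(x)+\psi(x+Hue_i). \tag{9}$$

**Theorem 2**

Suppose $\alpha>0$ and $\mu$ has density at least $f_0>0$. If a partition into $N$ boxes satisfies either $UB-Ez\le\varepsilon$ or $Ez-LB\le\varepsilon$, then

$$N\gtrsim\varepsilon^{-\alpha}\ell^{(m-1)(1+\alpha)},$$

with a constant depending on $z$ and $f_0$.

**Proof**

By (1), one of $\varphi^\pm$ has $\Gamma:=\int_S\psi\,dx\le\varepsilon/f_0$. We construct test sets at many scales and show that a box can be of real use at only a bounded number of them.

*The scales.* Take a chain $G_1\supset\dots\supset G_m$ of distinct faces attaining $\beta$, with codimensions $c_j$, and put $c_0=0$. Call $J(G_j)\setminus J(G_{j-1})$ *block $j$*, with block 1 equal to $J(G_1)$. Let $\rho_j$ be its size, and put $q_j=c_j-c_{j-1}$. Since $c_j+1=(1-\beta)(r(G_j)+1)$,

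$$q_1+1=(1-\beta)(\rho_1+1),\qquad q_j=(1-\beta)\rho_j\quad(j\ge2). \tag{10}$$

Every block is nonempty.

Let $\lambda$ be small and let $\eta=1/(4m(k+1))$. For $2\le j\le m$, let $u_j$ range over the integer powers of 4 in

$$[\lambda^{(2m-2j+2)\eta},\ \lambda^{(2m-2j+1)\eta}].$$

Determine $u_1$ from

$$u_1\prod_{j=1}^mu_j^{\rho_j}=\lambda. \tag{11}$$

As $\prod_{j\ge2}u_j^{\rho_j}\ge\lambda^{1/2}$, we have $u_1\le\lambda^{2m\eta}$. Thus $u_j\le\lambda^\eta u_{j+1}$ for all $j<m$. The number of vectors $u$ is $M\asymp\log^{m-1}(1/\lambda)$.

*The test sets.* Extend the chain to a flag, and let $w_0,\dots,w_k$ be barycentric coordinates on its simplex. Define $X_u$ by

$$\frac{u_j}{2k}\le w_l\le\frac{u_j}k\quad(c_{j-1}\le l<c_j),\qquad0\le w_l\le\frac1k\quad(c_m\le l<k).$$

On $X_u$ we have $\operatorname{dist}(x,G_j)\le\sum_{l<c_j}w_l\le u_j$. For a constant $\kappa>0$, (10) and (11) give

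$$|X_u|=\kappa\prod_ju_j^{q_j},\qquad u_1|X_u|=\kappa\lambda^{1-\beta}. \tag{12}$$

Different test sets are separated by at least $\lambda^{(2m-2)\eta}/k$ in some coordinate $w_l$. For small $\lambda$ they remain disjoint when each is enlarged by its own distance $Hu_1$.

Let $t_j(B)$ be the shortest side of $B$ in block $j$. Divide $X_u$ into three parts:

* $Y_u$, the points with $h_i(x)>Hu_j$ for some $j$ and some $i$ in block $j$;
* $Z_u$, the other points whose box has $t_j(B)>Ku_j$ for some $j\ge2$, where $K\ge1$ is a constant chosen below;
* $W_u$, the remainder.

*The sets $Y_u$.* Fix $i$ in block $j$, and let $Y_{u,i}$ be the part of $X_u$ where $h_i>Hu_j$. Integrate (9) over it.

If $j=1$, disjointness of the enlarged test sets gives $\sum_uu_1|Y_{u,i}|\le4\Gamma$. If $j\ge2$, then $u_j|Y_{u,i}|\le4\Gamma$ for each $u$. The same sum is then at most $4\Gamma M\lambda^\eta$, which is at most $4\Gamma$ for small $\lambda$. Hence

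$$\sum_uu_1|Y_u|\le4k\Gamma. \tag{13}$$

*The sets $Z_u$.* Fix $u$ and $j\ge2$. Let $X'$ consist of the points of $S$ within $2Ku_j$ of $\operatorname{aff}G_j$ and within $2u_l$ of $\operatorname{aff}G_l$ for every $l\ne j$. By (2), $|X'|\lesssim K^{q_j}|X_u|$.

Take a box with $t_j(B)>Ku_j$, and slice it by fixing all coordinates outside block $j$. The part of a slice in $Z_u$ has $\rho_j$-dimensional volume at most $(2Hu_j)^{\rho_j}$. If this part contains a point $x$, the slice contains a cube of side $Ku_j$ that contains $x$.

That cube lies in $X'$. Indeed, its directions are parallel to $G_l$ for $l<j$, and $Ku_j\le u_l$ for $l>j$ when $\lambda$ is small. Integrating over slices and summing over these boxes, their total contribution to $|Z_u|$ is at most

$$(2H/K)^{\rho_j}|X'|\lesssim K^{-\beta\rho_j}|X_u|.$$

Since $\beta>0$, we can fix $K$ so that

$$|Z_u|\le|X_u|/2. \tag{14}$$

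*The sets $W_u$.* A box $B$ meets $W_u$ only if $u_j\ge t_j(B)/K$ for all $j\ge2$. On $W_u\cap B$, a coordinate $i$ in block $j$ is confined to a set of length at most $\min(s_i,2Hu_j)$. By (11),

$$u_1|W_u\cap B|\le(2H)^k\lambda\prod_{j\ge2}\frac{t_j(B)}{u_j}.$$

Each sum over the permitted $u_j$ is geometric and is at most $2K$. Summing over the boxes gives

$$\sum_uu_1|W_u|\le C\lambda N. \tag{15}$$

Combining (12)–(15), we find

$$\tfrac12\kappa M\lambda^{1-\beta}\le4k\varepsilon/f_0+C\lambda N.$$

Take $\lambda=C'(\varepsilon/\ell^{m-1})^{1+\alpha}$, with $C'$ so large that the first term on the right is at most half the left side. Then $N\gtrsim M\lambda^{-\beta}$, which is the stated bound. (Q.E.D.)

**Theorem 3**

For every program there is a distribution, not depending on $\varepsilon$, for which $Ez-LB\le\varepsilon$ requires $N\gtrsim\varepsilon^{-D}$ boxes.

**Proof**

We may assume $D>0$. Let $\mu$ be uniform on a face $F$ with $d(F)=D$. The function $\psi=z-\varphi_B$ is nonnegative on the closure of $B$. Result 1(a), with step $h_i(x)$, therefore gives

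$$2\psi(x)\ge\gamma h_i(x)\qquad(x\in F\cap B,\ i\in J(F)).$$

By (1) and Markov's inequality, with probability at least $1/2$ we have $h_i(x)\le4\varepsilon/\gamma$ for all $i\in J(F)$.

Parametrize $F$ by the coordinates outside $J(F)$ together with $D$ suitable coordinates in $J(F)$. Within one box, the event just described confines each of the latter to a set of length at most $8\varepsilon/\gamma$. So one box accounts for probability $\lesssim\varepsilon^D$. (Q.E.D.)

Halving longest edges keeps the ratio of longest to shortest side bounded, whichever box is chosen at each step. The next theorem therefore applies to the algorithm of [1].

**Theorem 4**

Under the assumptions of Theorem 2, suppose also that in every box the ratio of longest to shortest side is at most a fixed constant. Then $N\gtrsim\varepsilon^{-(k-1)/2}$, with a constant depending also on that ratio.

**Proof**

Since $\alpha>0$, not all cells are boxes. So some face $F$ of codimension 1 has two distinct indices $i,j\in J(F)$. For small $u$, the set $X$ of points of $S$ within $u$ of $F$ has volume at least $\kappa u$. By (9), the part of $X$ where $h_i>Hu$ or $h_j>Hu$ has volume at most $8\Gamma/u$.

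For $s\ge u$, consider the boxes that meet $X$ and have longest side in $(s,2s]$. They lie within $3s$ of $F$ and each has volume $\gtrsim s^k$, so there are $\lesssim s^{1-k}$ of them. Each holds volume $\lesssim u^2s^{k-2}$ of the rest of $X$. Summing over $s=Ku,2Ku,4Ku,\dots$ and adding the smaller boxes gives

$$\kappa u\le8\Gamma/u+Cu/K+N(Ku)^k.$$

Fix $K$ large, and let $u$ be a large constant times $\sqrt\varepsilon$. Then $N\gtrsim u^{1-k}$. (Q.E.D.)

## Application to the Milk Grid Problem

The model in [1] has four independent truncated normal supplies $a_i$ and a total transport capacity $K\le80$. Revenue $R$ in each region has slopes 2.5, 1.5 and 1.0, with breaks at 400 and 800 tonnes.

An exported tonne earns at most 2.5 and costs at least 0.2 to carry. Both figures are attained on the routes $1\to4$ and $2\to3$, because $a_3,a_4\le240$. Exporting thus gains 1.3 per tonne above 800, gains 0.8 per tonne between 400 and 800, and otherwise loses. Since $a_2\le800$,

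$$z=\sum_{i=1}^4R(a_i)+0.8\min\{K,(a_1-400)^++(a_2-400)^+\}+0.5\min\{K,(a_1-800)^+\}.$$

The only possible facet not perpendicular to an axis lies in $a_1+a_2=800+K$, with $a_1,a_2\ge400$. Checking whether it crosses the range of supplies gives the following values of $\alpha$ for the six runs in [1].

| Capacity (tonnes/day) | 0 | 40 | 80 |
|---|---|---|---|
| Standard deviation 10% | 0 | 0 | 1/2 |
| Standard deviation 20% | 0 | 1/2 | 1/2 |

Where $\alpha=1/2$ we have $m=1$. Our algorithm then uses the optimal order $\varepsilon^{-1/2}$ of boxes, while the longest-edge rule needs at least order $\varepsilon^{-3/2}$.

These statements refer to the data as printed. Those data allow a gain of at most Rs 52,000 from 40 tonnes of capacity, so they do not reproduce the gains above Rs 70,000 reported in [1].

### Other Examples

*Sparse price changes.* Let $w\ge2$ be the largest value of $r$ on a face of codimension 1. This is the largest number of shadow prices that change between adjacent cells. A face of codimension $c$ has its normal space spanned by $c$ facet normals, so $r\le wc$. Hence

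$$(w-1)/2\le\alpha<w-1,$$

whatever the value of $k$. If $w=k$, then $\alpha=(k-1)/2$ and $D=k-1$, which are the largest possible values.

*Assembly.* For $z=\sum_{j=1}^n\min(x_{2j-1},x_{2j})$, the deciding face is the intersection of all $n$ diagonals. Here $\alpha=n/(n+1)$, $m=1$ and $D=n$. The exponent stays below 1 for all independent supplies, but reaches $k/2$ for dependent ones.

*An unavoidable logarithm.* For $z=\min(x_1+x_2,x_3)+\min(x_4,x_5)$, the value $\alpha=1$ is attained on $x_1+x_2=x_3$ and again on its intersection with $x_4=x_5$. Thus $m=2$, and under the uniform distribution the least number of boxes has order $\varepsilon^{-1}\log^2(1/\varepsilon)$.

## Conclusion

For a fixed linear program, the cost of bracketing the mean by boxes is governed by the position of its faces relative to the coordinate axes. The order is exact for densities bounded above and away from zero. The best distribution-free exponent is $\alpha$ under independence and $D$ without it. All of these exponents are attained by ranking boxes by weighted gap and never cutting a coordinate whose vertex shadow prices agree.

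We have not determined the best powers of the logarithm in the two distribution-free cases. The results are asymptotic, their constants depend on the program, and each box still has $2^k$ vertices. The performance of the rule at practical tolerances remains to be measured.
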